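# A short proof of the third-order semiparametric bounds for European call options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuluaga, Peña and Du gave closed-form bounds on the expected payoff of a European call when the asset price is nonnegative and its first three moments are prescribed. Their proof uses strong duality and cubic polynomials checked partly by computer algebra. We give a short elementary proof of these bounds, including all their sharpness assertions. It consists of a few direct inequalities and a single family of distributions. The same family yields the exact upper bound as a supremum over one variable. We also give short proofs of their bounds on the variance of the payoff under mean and variance constraints, correcting two boundary cases.

## 1 Introduction

A semiparametric bound on an option's expected payoff holds for every distribution of the asset price with prescribed moments. Scarf [13] and Lo [11] found the sharp upper bound for a call when the mean and variance are known. That result has elementary proofs, such as the Cauchy–Schwarz argument of Gallego and Moon [4] and the derivation by Marinelli [12] from an inequality of de la Peña, Ibragimov and Jordan [2].

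For three moments, the proofs known to us search for polynomials lying above or below the payoff and match them, case by case, with discrete distributions. This is the Chebyshev–Markov method [9]. It underlies the actuarial work of Jansen, Haezendonck and Goovaerts [8] and Hürlimann [7], the option bounds of De Schepper and Heijnen [3], and the optimization approaches in [1, 6].

Zuluaga, Peña and Du [14] obtained the closed forms considered here. The proof of their Theorems 3–5 uses five cubic dual solutions, three separately specified distributions, Lo's theorem, and strong duality under a Slater condition. Some of its root computations are left to a symbolic package.

Our purpose is to prove those theorems directly (Theorems 1–3 in Section 2). The simplification comes from weighting probabilities by the asset price, which turns three moments into a mean and a variance. The nontrivial lower bound becomes one application of Cauchy–Schwarz. All the distributions needed for sharpness come from two-point laws with that mean and variance. No duality, existence theorem for moment problems, or machine computation is needed. Section 2 also determines the upper bound exactly (Theorem 4), and Section 3 treats the variance of the payoff (Theorems 5 and 6; see [10] for related work). Proofs are collected in the Appendix, and the proof of Theorems 1–3 is complete in Section 4.1.

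The contribution is the argument, and several of its ingredients are borrowed. Weighting by the price is size-biasing, known in finance as a change of numéraire [5]. The distributions it produces are canonical representations in the sense of [9]. The second-order estimates are classical [4, 13], and the cubic in (6) is the one from [14] in factored form. The proof of Theorem 4 conditions on the exercise event, as in [2, 12]. Sharp upper bounds with three moments go back to [8], so we claim no priority for the value in that theorem.

## 2 Bounds on the expected call payoff

Scale the strike to 1, and let $S\ge 0$ be the asset price at maturity. A distribution of $S$ is *feasible* if

$$
\mathbb E S=\mu,\qquad \mathbb E S^2=\gamma\mu^2,\qquad \mathbb E S^3=\beta\mu^3 .
$$

Let $\overline p$ and $\underline p$ be the supremum and infimum of $\mathbb E(S-1)^+$ over feasible distributions. Throughout this section we assume that one exists and that $\mu>0$, since $\mu=0$ forces $S=0$. Put

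$$
m=\gamma\mu,\qquad V=(\gamma-1)\mu^2,\qquad v=(\beta-\gamma^2)\mu^2 .
$$

Here $V$ is the variance of $S$, while $m$ and $v$ are its mean and variance under the weight $S/\mu$. That is,

$$
\mathbb E\big[S(S-x)^2\big]=\mu\big(v+(m-x)^2\big)\qquad\text{for all real }x. \tag{1}
$$

In particular $\beta\ge\gamma^2$. If $\beta>\gamma^2$, then $S$ is not constant, so $\gamma>1$.

### 2.1 Closed-form bounds from three moments

The next three statements are Theorems 3, 4 and 5 of [14]. In the first, the moments determine the expected payoff.

**Theorem 1.** *If $\beta=\gamma^2$, then $\overline p=\underline p=(\mu-1/\gamma)^+$.*

In the remaining case the lower bound has three regimes.

**Theorem 2.** *If $\beta>\gamma^2$, then*

$$
\underline p=\begin{cases}
0 & \text{if } \mu\le 1/\gamma,\\[2pt]
\dfrac{(\gamma\mu-1)^2}{\beta\mu-\gamma} & \text{if } 1/\gamma<\mu\le\widetilde\mu,\\[8pt]
\mu-1 & \text{if } \mu\ge\widetilde\mu,
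\end{cases}
\qquad
\widetilde\mu=\frac{2(\gamma-1)}{\beta-\gamma-\sqrt{(\beta-3\gamma+2)^2+4(\gamma-1)^3}} .
$$

For the upper bound, let $r=\sqrt{1-2\gamma\mu+\beta\mu^2}$ and $r_2=\sqrt{1+8r}$, and define

$$
a=\frac{32\mu r}{(4r+r_2-1)^3}\Big(4\beta\mu^2-7m+3+r(4m-3)+r_2(1-r-m)\Big),
$$

$$
b=\tfrac12\Big(\mu-1+\sqrt{V+(\mu-1)^2}\Big).
$$

**Theorem 3.** *If $\beta>\gamma^2$, then $\overline p\le\min\{a,b\}$. If moreover $\mu\ge2/\gamma$, then $\overline p=\mu-1/\gamma$.*

*Proof of Theorems 1–3.* See Section 4.1. □

In [14] the bound $a$ is asserted for $\mu\le2\gamma/\beta$ and the bound $b$ for $\mu\le 2/\gamma$. Neither restriction is needed.

### 2.2 Exact value of the upper bound

For $\mu<2/\gamma$, the value $\overline p$ is bracketed in [14] between two explicit expressions. It can be written exactly in terms of

$$
W_1(y)=\frac{V}{V+(y-\mu)^2},\qquad W_2(y)=\frac{\mu}{y}\cdot\frac{v}{v+(y-m)^2}.
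$$

These come from Cantelli's tail bound, applied before and after weighting by the price.

**Theorem 4.** *If $\beta>\gamma^2$, then $\displaystyle\overline p=\sup_{y\ge m}\,(y-1)\min\{W_1(y),W_2(y)\}$.*

*Proof.* See Section 4.2. □

As noted in [14], such results also bound the expected sales $\mathbb E\min\{x,S\}=\mu-x\,\mathbb E(S/x-1)^+$ of a vendor who stocks $x>0$ units against demand $S$.

## 3 Bounds on the variance of the call payoff

We now prescribe only two moments of $S\ge0$, namely $\mathbb ES=\mu>0$ and $\mathbb ES^2=\gamma\mu^2$ with $\gamma\ge1$.

### 3.1 Variance bounds with a known expected payoff

Suppose that $c=\mathbb E(S-1)^+$ is also given. If $c=0$, the payoff vanishes and its variance is zero. Otherwise put

$$
k=c+1-\mu,\qquad q_\pm=\tfrac12\Big(V-2ck\pm\sqrt{V(V-4ck)}\Big).
$$

**Theorem 5.** *Suppose that $c>0$ and that some distribution satisfies these constraints. The largest possible value of $\operatorname{Var}(S-1)^+$ is $q_+$. The smallest is $\mu(\gamma\mu-1)-c-c^2$ if $c\le\mu-1/\gamma$, and $q_-$ if $c>\mu-1/\gamma$.*

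*Proof.* See Section 4.3. □

This is Theorems 7 and 8 of [14] with two boundary corrections. First, the upper formula must exclude $c=0$: for $\mu=1/2$, $\gamma=2$ and $c=0$ it would give $1/4$ instead of $0$. Second, [14] asserts both lower formulas at $c=\mu-1/\gamma$. They disagree there when $\gamma>1$ and $\gamma\mu>2$, and the first is the correct one.

### 3.2 Variance bounds with an unknown expected payoff

The last statement gives the bounds in Theorems 9 and 10 of [14].

**Theorem 6.** *Given only $\mu>0$ and $\gamma\ge1$, the supremum of $\operatorname{Var}(S-1)^+$ is $V$, and its infimum is $(\gamma-1)\big((\gamma\mu-1)^+\big)^2/\gamma^2$.*

*Proof.* See Section 4.3. □

## 4 Appendix

Throughout, $X=(S-1)^+$ and $c=\mathbb EX$.

### 4.1 Proof of Theorems 1–3

If $v=0$, then (1) with $x=m$ shows that $S\in\{0,m\}$ almost surely. Hence $X=(1-1/m)^+S$, and taking expectations proves Theorem 1.

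From now on $v>0$. Note that $r^2=v+(m-1)^2>0$, so $\mathbb E[S(S-1)^2]=\mu r^2$ by (1).

**Step 1: lower bounds.** Clearly $c\ge0$ and $c\ge\mu-1$. Suppose that $m>1$, and let $z=\mathbb E[SX]$. Then

$$
z\ge\mathbb E[S(S-1)]=\mu(m-1)>0. \tag{2}
$$

Since $S^2X=SX+SX^2\le SX+S(S-1)^2$, the Cauchy–Schwarz inequality gives

$$
z^2\le \mathbb E[X]\,\mathbb E[S^2X]\le c\,(z+\mu r^2). \tag{3}
$$

The function $z^2/(z+\mu r^2)$ increases for $z>0$, so

$$
c\ge\frac{\mu(m-1)^2}{m-1+r^2}=\frac{(\gamma\mu-1)^2}{\beta\mu-\gamma}. \tag{4}
$$

If $S$ takes values in $\{0,1,\eta\}$ for some $\eta>1$, every inequality in (2) and (3) is an equality, and hence so is (4).

**Step 2: upper bounds.** The bound $c\le b$ follows from $2X=S-1+|S-1|$ and $\mathbb E|S-1|\le\sqrt{\mathbb E(S-1)^2}$.

If $m\ge2$, then $S-X=\min\{S,1\}\ge 2S/m-(S/m)^2$. The right side has mean $1/\gamma$, so

$$
c\le\mu-1/\gamma\qquad\text{when } \mu\ge 2/\gamma. \tag{5}
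$$

To obtain $a$, let $t=(3+r_2)/4>1$, so that $r=(2t-1)(t-1)$. On $s>1$, the logarithmic derivative of $(s-1)/\big(s(s-1+r)^2\big)$ has the sign of $r-(2s-1)(s-1)$. This function is therefore largest at $s=t$. Since $t-1+r=2t(t-1)$, we get

$$
X\le\frac{S(S-1+r)^2}{4t^3(t-1)},\qquad\text{and by (1),}\qquad c\le\frac{\mu r(r+m-1)}{2t^3(t-1)}. \tag{6}
$$

The last expression equals $a$. Indeed, substituting $\beta\mu^2=r^2+2m-1$ turns the last factor of $a$ into $(4r+1-r_2)(r+m-1)$, while $4r+1-r_2=8(t-1)^2$ and $4r+r_2-1=8t(t-1)$.

**Step 3: one family of distributions.** For $0<\xi<m$, put $\eta=m+v/(m-\xi)$. Let $Y$ take values in $\{\xi,\eta\}$ and have mean $m$. Its variance is then $(m-\xi)(\eta-m)=v$.

Let $\pi_\xi$ give mass $\mu\,\mathbb P(Y=y)/y$ to each $y\in\{\xi,\eta\}$, and the remaining mass to $0$. Its first three moments are $\mu$, $\mu\,\mathbb EY=\gamma\mu^2$ and $\mu\,\mathbb EY^2=\beta\mu^3$. So it is feasible as soon as its mass at $0$ is nonnegative.

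Since $1/Y=(\xi+\eta-Y)/(\xi\eta)$, that mass is $1-\mu(\xi+\eta-m)/(\xi\eta)$. Multiplying it by $\xi\eta(m-\xi)>0$ gives

$$
(m-\mu)\,\xi(m-\xi)+v(\xi-\mu)
=-\mu\big[(\gamma-1)\xi^2-(\beta-\gamma)\mu\xi+(\beta-\gamma^2)\mu^2\big].
$$

This concave quadratic is negative at $\xi=0$ and positive at $\xi=m$. Its smaller root is $\xi_0=\mu/\widetilde\mu$, because

$$
(\beta-\gamma)^2-4(\gamma-1)(\beta-\gamma^2)=(\beta-3\gamma+2)^2+4(\gamma-1)^3 .
$$

Thus $0<\xi_0<m$, the distribution $\pi_\xi$ is feasible for $\xi_0\le\xi<m$, and $\pi_{\xi_0}$ has no mass at $0$.

**Step 4: sharpness.** Three choices of $\xi$ finish the proof.

- Let $\xi\uparrow m$. Then $Y\to m$ in probability, so the expected payoff $\mu\,\mathbb E(1-1/Y)^+$ of $\pi_\xi$ tends to $(\mu-1/\gamma)^+$ by bounded convergence. Hence $\underline p=0$ when $\mu\le1/\gamma$, and (5) is sharp.
- If $1/\gamma<\mu\le\widetilde\mu$, then $\xi_0\le1<m$. So $\pi_1$ is feasible and supported in $\{0,1,\eta\}$, and it attains (4).
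- If $\mu\ge\widetilde\mu$, then $\xi_0\ge1$. So $S\ge1$ under $\pi_{\xi_0}$, and $c=\mu-1$. □

### 4.2 Proof of Theorem 4

Write $W=\min\{W_1,W_2\}$. The supremum is positive, so for the upper estimate we may assume that $w=\mathbb P(S>1)>0$. Let $y=\mathbb E[S\mid S>1]$, so that $c=w(y-1)$.

If $y\le m$, then $wy\le\mu$ gives $c\le\mu(1-1/m)=(m-1)W(m)$, since $W_1(m)=W_2(m)=1/\gamma$.

If $y>m$, put $x=\mu-V/(y-\mu)$ and $x'=m-v/(y-m)$. Apply Jensen's inequality on $\{S>1\}$ to $(s-x)^2$ and to $s\big((s-x')^+\big)^2$, both convex for $s\ge0$. With (1), this gives

$$
w(y-x)^2\le V+(\mu-x)^2,\qquad wy(y-x')^2\le\mu\big(v+(m-x')^2\big).
$$

These say that $w\le W_1(y)$ and $w\le W_2(y)$. Hence $\overline p$ is at most the supremum.

Conversely, every distribution satisfies $c\ge(y-1)\mathbb P(S=y)$. It therefore suffices, for each $y\ge m$ with $y>1$, to find feasible distributions whose mass at $y$ is at least $W(y)$ in the limit. Let $\eta_0$ be the upper atom of $\pi_{\xi_0}$. If $y\ge\eta_0$, the distribution $\pi_\xi$ with $\eta=y$ is feasible and has mass $W_2(y)$ at $y$.

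For any $y\ge m$, let $\nu_y$ be the distribution on $\{\mu-V/(y-\mu),\,y\}$ with mean $\mu$. Its atoms are nonnegative, its variance is $V$, and its mass at $y$ is $W_1(y)$. Its third central moment, $V\big(y-\mu-V/(y-\mu)\big)$, increases to infinity with $y$. Moreover $\nu_{\eta_0}=\pi_{\xi_0}$.

So if $y<\eta_0<y'$, a suitable mixture of $\nu_y$ and $\nu_{y'}$ is feasible. The weight of $\nu_y$ in this mixture tends to $1$ as $y'\to\infty$. □

### 4.3 Proofs of Theorems 5 and 6

Let $P=(1-S)^+$, $q=\operatorname{Var}X$ and $u=\operatorname{Var}P$. We have $S-1=X-P$, $XP=0$ and $0\le P\le1$. Hence $\mathbb EP=c+1-\mu=k\in[0,1)$ and $\operatorname{Cov}(X,P)=-ck$. It follows that

$$
q+u=T:=V-2ck,\qquad qu\ge c^2k^2,\qquad u\le u_*:=k(1-k), \tag{7}
$$

where the middle inequality is Cauchy–Schwarz.

**Proof of Theorem 5.** Expanding gives $T-u_*=\mu(\gamma\mu-1)-c-c^2$. If $k=0$, then $c=\mu-1\le\mu-1/\gamma$ and $q=V=q_+=T-u_*$, as claimed.

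Let $k>0$. Then every pair $q,u\ge0$ satisfying (7) occurs. To see this, place mass $w_1=c^2/(c^2+q)$ at $1+c/w_1$, mass $w_2=k^2/(k^2+u)$ at $1-k/w_2$, and the rest at $1$. The second condition in (7) says that $w_1+w_2\le1$, and the third says that the lowest atom is nonnegative. The variables $X$ and $P$ have means $c,k$ and variances $q,u$, so $S$ has mean $\mu$ and variance $V$.

The numbers $q_\pm$ are the roots of $x(T-x)=c^2k^2$. Thus $u$ ranges exactly over $[q_-,\min\{q_+,u_*\}]$, which is nonempty by assumption. Consequently $q=T-u$ ranges over $[\max\{q_-,T-u_*\},\,q_+]$. Finally,

$$
u_*(T-u_*)-c^2k^2=k\gamma\mu^2\,(\mu-1/\gamma-c).
$$

Since $u_*\ge q_-$, this shows that $u_*\le q_+$, or equivalently $T-u_*\ge q_-$, exactly when $c\le\mu-1/\gamma$. □

**Proof of Theorem 6.** The case $\gamma=1$ is trivial, so let $\gamma>1$. By (7), $q\le V$. Under the two-point distribution $\nu_y$ of Section 4.2, the ratio of the gap between the two payoffs to the gap between the two prices tends to $1$ as $y\to\infty$. Hence $q\to V$.

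Under $\nu_m$, which is supported on $\{0,m\}$, we have $X=(1-1/m)^+S$. So $q=V\big((1-1/m)^+\big)^2$, which is the claimed infimum. It remains to show that $q$ cannot be smaller when $m>1$. For $s\ge0$,

$$
(1-s)^+(\mu-s)\le\mu(1-s/m)^2 .
$$

This is trivial unless $s<\min\{1,\mu\}$, and in that case both $1-s$ and $1-s/\mu$ lie in $[0,1-s/m]$. Therefore

$$
\operatorname{Cov}(X,S)=V-\mathbb E[P(\mu-S)]\ge V-\mu(1-1/\gamma)=V(1-1/m).
$$

Cauchy–Schwarz now gives $q\ge V(1-1/m)^2$. □
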